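\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Pall}{\Psi_{\mathrm{all}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BT}{\textsc{BregmanTron}}
\newcommand{\RT}{\textsc{RecordTron}}
\newcommand{\head}[1]{\medskip\noindent$\triangleright$ \textbf{#1}.}

\title{Learning the Loss at a Geometric Rate, Without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper canonical loss can be learned together with a linear classifier. The \BT{} of \citet{nm} does so, and one of its iterations provably lowers the learned loss if that iteration is stable and the link is nearly affine.

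We remove both conditions and obtain global, geometric convergence. Let $\kappa$ be the ratio of the largest to the smallest slope allowed for a link. On every sample, one constrained least-squares step on the link and the classifier multiplies the gap to the global minimum of Nock and Menon's loss by at most $1-1/\kappa$. That minimum, however, is always attained by a link with three affine pieces, so it generally misses Bayes rule. We therefore subtract from the loss an estimate of the Bayes risk, built from the cost curves of past classifiers. The probability estimates of the resulting algorithm converge on every distribution, at rate $(1-1/\kappa^2)^t$ in mean square. With any positive ridge term, so do the link and the classifier. Every iterate approximates Bayes rule within a factor $\kappa$ of the best link and classifier, up to a geometrically small term, and no learner can guarantee a smaller factor. The rates do not depend on the dimension, on any norm, or on the conditioning of the data.
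\end{abstract}

\section{Introduction}

A supervised learner needs a loss before it can fit anything. Decision theory narrows the choice to \emph{proper} losses, those minimised by Bayes rule \citep{savage}, but infinitely many remain. A proper canonical loss is determined by its link \citep{rw}, so the choice can be left to the data by fitting a link along with the classifier.

\citet{nm} developed this idea into the \BT. Their main theorem makes no assumption on Bayes rule and reads as follows. At iteration $t$, constrain the slopes of the inverse link to $[n_t,N_t]$. Let $\mu_y=\E[yx]$ and $\mu_t=\E[q_t(x)x]$ be the mean operators of the labels and of the current probability estimates $q_t$. Let $X=\max_i\|x_i\|_2$, let $p_t^*$ be their estimate of the base rate, and put $f(\delta)=\delta/(1+\delta)$. Suppose that
\begin{equation}\label{eq:nm}
\|\mu_y-\mu_t\|_2\ge 2X\sqrt{p_t^*\delta},\qquad \max\{N_t,N_{t-1}\}/n_t\le 1+f(\delta).
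\end{equation}
Suppose also that the iteration is \emph{stable}: by assumption or by an added constraint, the inverse link changes by a factor within $1\pm f(\delta)$ at the lowest score. Then, for a prescribed learning rate, the learned loss drops by at least $p_t^*f(\delta)/n_t$.

Condition \eqref{eq:nm} keeps the ratio of slopes below $2$, and forces it towards $1$ as $\mu_t$ approaches $\mu_y$. The theorem also does not say how good a solution is reached, either for the loss or as an estimate of Bayes rule.

\textbf{Our first contribution} concerns the same loss and the same kind of links, with any slope bounds $0<n\le N$. We give an update that needs no stability condition and closes at least a fraction $n/N$ of the gap to the \emph{global} minimum at every iteration (Theorem~\ref{th:plain}). We also describe that minimum. It is attained by a link with three affine pieces, whatever the data (Lemma~\ref{lem:three}).

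\textbf{Our second contribution} is an algorithm, the \RT, that corrects the objective as it runs and so avoids this degeneracy. Its iterates converge geometrically on every distribution, and each of them comes with an agnostic bound relative to Bayes rule (Theorem~\ref{th:main}). The bound carries over from the sample to the population (Corollary~\ref{cor:gen}), a question that \citet{nm} left aside. Its leading constant is optimal (Theorem~\ref{th:lower}). Proofs are collected in the Appendix.

\section{Definitions and notations}

Let $P$ be any distribution of $(x,y)\in\R^d\times\{0,1\}$. A sample $S$ of size $m$ is identified with its empirical distribution, and so is a special case. Expectations are under $P$. We write $\pi=\E[y]$, $\eta(x)=\E[y\mid x]$ for Bayes rule, $\|q\|^2=\E[q(x)^2]$ and $z_+=\max\{z,0\}$. Fix $0<n\le N$ and let $\kappa=N/n$.

\head{Links and couples}
\begin{definition}
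A \emph{link} is a function $\psi:[0,1]\to\R$ with $(p'-p)/N\le\psi(p')-\psi(p)\le(p'-p)/n$ for all $p\le p'$. Its inverse $u_\psi$ is extended by $0$ below $\psi(0)$ and by $1$ above $\psi(1)$. A pair $\theta=(\psi,w)$ with $w\in\R^d$ predicts $q_\theta(x)=u_\psi(w^\top x)$. The pair is a \emph{couple} if $\psi(0)\le w^\top x\le\psi(1)$ almost surely.
\end{definition}
These are the objects that the \BT{} maintains: its inverse links have slopes in $[n,N]$ on an interval containing all training scores.

We let $\psi$ range over a nonempty convex set $\Psi$ of links, closed under uniform limits and under adding constants. Examples are the set $\Pall$ of all links and the links that are piecewise affine on a fixed grid. Either may be restricted by a bound on $\psi(1)-\psi(0)$. Put
\[
B=\sup_{\psi\in\Psi}\,(\psi(1)-\psi(0))\in[1/N,1/n].
\]
The set $\C$ of couples with $\psi\in\Psi$ is convex.

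\head{Losses} Let $F_\psi(p)=\int_0^p\psi$. The proper loss with canonical link $\psi$ is the Bregman divergence $D_\psi(a\|p)=F_\psi(a)-F_\psi(p)-(a-p)\psi(p)$. The \emph{learned loss} and the \emph{regret to Bayes rule} of a pair are
\[
L(\theta)=\E\,D_\psi(y\|q_\theta(x)),\qquad \Reg(\theta)=\E\,D_\psi(\eta(x)\|q_\theta(x)).
\]
On a sample, $L$ is exactly the quantity $\ell_t^t(S,w_t)$ in the theorem of \citet{nm}. The regret satisfies $\|\eta-q_\theta\|^2\le2N\Reg(\theta)$.

\head{Cost curves} For $H\subseteq\R^d$ and $c\in[0,1]$, let
\[
\cost(H,c)=c\Pr[x\in H,\,y=0]+(1-c)\Pr[x\notin H,\,y=1].
\]
The \emph{cost curve} of $w$ is $K_w(c)=\inf_{b\in[-\infty,\infty]}\cost(\{w^\top x>b\},c)$. On a sample it is the lower envelope of at most $m+1$ lines, obtained by sorting the scores. For a bounded measurable $r:[0,1]\to\R$ we write
\[
\ip{\psi}{r}=\int_0^1\psi'(c)\,r(c)\,\mathrm{d}c .
\]

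\section{Related work}

\head{The Isotron family} The Isotron and the \textsc{SLIsotron} \citep{ks,kkks} alternate gradient steps with isotonic regression. If Bayes rule is a single-index model, some iterate is accurate, at a polynomial rate. \citet{akksv} use least-squares steps. They obtain a geometric rate, free of the conditioning of the data, when the link is \emph{known}. For an unknown link they obtain error $22\kappa^2/t$, with noiseless labels and a predictor that is not a couple. \citet{dsbr} prove convergence for a well-specified sparse model under conditions on the design.

Without assumptions on Bayes rule, \citet{ggks} turn guarantees on canonical losses into square-error guarantees at the price of a factor $\kappa$. \citet{hty} show that $O(\varepsilon^{-2})$ Isotron iterates, taken together, compete within $\varepsilon$ with bounded linear classifiers on all Lipschitz canonical losses. \citet{bhhjt} prove that one single-index model with this property exists, without asserting a general polynomial-time algorithm. These works do not establish convergence of the iterates. Conversely, we do not claim that our couple is competitive for all losses at once.

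\head{Learning the loss} \citet{wn} and \citet{lwpn} extend the approach of \citet{nm} to Gaussian-process links and to several classes. The closest antecedent of Theorem~\ref{th:plain} is due to \citet{ag}, who fit the link and the weights through a \emph{jointly convex} regularised functional, at the optimal first-order rate. The idea of joint convexity is theirs. We add a two-sided quadratic bound in the link and the weights together, which gives a geometric rate without regularisation.

Several tools are borrowed. Minimising a quadratic upper bound goes back to \citet{bl}. Deriving a rate from matching upper and lower models is standard; see for example \citet{ksj}. Regressing a monotone transform on the features is the idea of \citet{kruskal}. Proper losses are mixtures of cost-weighted errors \citep{schervish,rw}, and envelopes of cost curves come from \citet{pf} and \citet{dh}.

\section{Learning proper canonical losses at a geometric rate}

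We first bound the learned loss between two quadratics, then minimise it, and finally correct it.

\head{Two quadratics that enclose the loss} For a measurable $p:\R^d\to[0,1]$ and a couple $\theta=(\psi,w)$, define
\[
A_p(\theta)=\E\big[F_\psi(y)-F_\psi(p(x))+(p(x)-y)\,w^\top x\big],\qquad
Q_p(\theta)=\E\big[(w^\top x-\psi(p(x)))^2\big].
\]
Because we parametrise by $\psi$ rather than by its inverse, $A_p$ is linear in $\theta$ and $Q_p$ is a convex quadratic.

\begin{theorem}\label{th:sandwich}
For every such $p$ and all $\theta,\theta'\in\C$,
\begin{gather}
A_p(\theta)+\frac n2Q_p(\theta)\le L(\theta)\le A_p(\theta)+\frac N2Q_p(\theta),\label{eq:sandwich}\\
L\Big(\frac{\theta+\theta'}2\Big)\le\frac{L(\theta)+L(\theta')}2-\frac{\|q_\theta-q_{\theta'}\|^2}{8N}.\label{eq:mid}
\end{gather}
\end{theorem}
\noindent(Proof in Appendix~\ref{app:sandwich}.) Both bounds in \eqref{eq:sandwich} are equalities when $p=q_\theta$.

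\head{Minimising the learned loss} Throughout, $\theta_t=(\psi_t,w_t)$ and $q_t=q_{\theta_t}$. From any $\theta_0\in\C$, iterate the constrained least-squares step
\begin{equation}\label{eq:step}
\theta_{t+1}\in\arg\min_{\theta\in\C}\ A_{q_t}(\theta)+\frac N2Q_{q_t}(\theta).
\end{equation}
On a sample this is a finite convex quadratic program, even for $\Pall$ (Lemma~\ref{lem:qp}).

\begin{theorem}\label{th:plain}
Let $\theta_*$ minimise $L$ over $\C$ and let $e_t=L(\theta_t)-L(\theta_*)$. For every $P$, every $0<n\le N$ and every $t\ge0$, the iterates \eqref{eq:step} satisfy
\[
L(\theta_{t+1})\le L(\theta_t)-\frac{e_t}{\kappa},\qquad e_t\le\Big(1-\frac1\kappa\Big)^te_0,\qquad\|q_t-q_{\theta_*}\|^2\le4Ne_t .
\]
Moreover $e_t\le2NB^2/(t+2)$ for $t\ge1$, whatever $n$ is.
\end{theorem}
\noindent(Proof in Appendix~\ref{app:plain}.) The proof also works for labels in $[0,1]$. In particular, with noiseless labels generated by a couple, the square error decays geometrically.

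To compare with the decrease of \citet{nm}, take a sample on which the gradient move $(\psi_t,\,w_t+(\mu_y-\mu_t)/(NX^2))$ is still a couple. Evaluating \eqref{eq:step} there shows that $L$ drops by at least $\|\mu_y-\mu_t\|_2^2/(2NX^2)$. Under \eqref{eq:nm} with $(n_t,N_t)=(n,N)$, this is at least $2p_t^*\delta/N\ge2p_t^*f(\delta)/n$, which is twice their bound. Theorem~\ref{th:plain} itself needs none of these conditions.

\head{What the minimum looks like} The global minimum of $L$ uses very little of the freedom in the link.

\begin{lemma}\label{lem:three}
Let $\Psi=\Pall$. For every $P$, some minimiser of $L$ has an inverse link made of three affine pieces, possibly empty, with slopes $n,N,n$. All minimisers make the same predictions almost surely.
\end{lemma}
\noindent(Proof in Appendix~\ref{app:three}.) For example, let $x$ be uniform on an interval and let $\eta$ be strictly convex there, with slopes in $[n,N]$. Some couple equals Bayes rule, but no minimiser of $L$ does.

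The reason is that $L(\theta)=\Reg(\theta)+\E\,D_\psi(y\|\eta)$. The last term is the Bayes risk, and it depends on the link, as \citet{nm} observed. A link can therefore lower $L$ by charging less for label noise. We would like to subtract the Bayes risk, but it is unknown.

\head{The \RT} We estimate the Bayes risk of all links at once by $\ip{\psi}{r_t}$. The curve $r_t$, called the \emph{record}, is lowered only at costs where an actual classifier does better. Fix $\theta_0=(\psi_0,0)$ with $\psi_0\in\Psi$ and $\psi_0(\pi)=0$, and fix a ridge parameter $\gamma\ge0$, which may be zero. Let
\begin{gather*}
|(\psi,w)|^2=\int_0^1\psi^2+\|w\|_2^2,\qquad\Omega(\theta)=\frac\gamma2\,|\theta-\theta_0|^2,\\
G_t(\theta)=L(\theta)+\Omega(\theta)-\ip{\psi}{r_t}.
\end{gather*}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1} \RT

\smallskip
\textbf{Input}: $P$ (for instance a sample), $\Psi$, $\gamma\ge0$, a number of iterations $T$.

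Start from $\theta_0$ and $r_0(c)=K_0(c)=\min\{c(1-\pi),(1-c)\pi\}$.

\textbf{For} $t=0,1,\dots,T-1$:

\quad[Step 1] fit the link and the classifier:
\[
\theta_{t+1}\in\arg\min_{\theta\in\C}\ A_{q_t}(\theta)+\frac N2Q_{q_t}(\theta)+\Omega(\theta)-\ip{\psi}{r_t};
\]
\quad[Step 2] compute the gain $a_t=-G_t(\theta_{t+1})$ and the curve $d_t=(r_t-K_{w_{t+1}})_+$;

\smallskip
\quad[Step 3] lower the record just enough to cancel the gain (with $0/0=0$):
\[
r_{t+1}=r_t-\lambda_td_t,\qquad\lambda_t=a_t/\ip{\psi_{t+1}}{d_t}.
\]
\textbf{Output}: the last couple $\theta_T$.
\end{minipage}}
\end{center}

\head{Analysis of the \RT} Let $g_t=G_t(\theta_t)-\inf_\C G_t$ be the global optimality gap of the current couple.

\begin{theorem}\label{th:main}
For every $P$, every $0<n\le N$, every $\gamma\ge0$ and all $s\ge t\ge0$, the \RT{} satisfies the following.
\begin{enumerate}
\item[(i)] \emph{Decrease.} We have $0\le g_{t+1}\le(1-\kappa^{-2})g_t$ and
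\[
g_t\le\frac{(1-\kappa^{-2})^t}{8n}.
\]
Moreover $g_t\le2NB^2t^{-1/3}$ for $t\ge1$, whatever $n$ is.
\item[(ii)] \emph{Convergence of the iterates.}
\[
\frac1N\|q_s-q_t\|^2+\gamma\,|\theta_s-\theta_t|^2\le8g_t .
\]
\item[(iii)] \emph{Approximation of Bayes rule.}
\[
\Reg(\theta_t)\le\kappa\inf_{\theta\in\C}\{\Reg(\theta)+\Omega(\theta)\}+\kappa g_t .
\]
\end{enumerate}
\end{theorem}
\noindent(Proof in Appendix~\ref{app:main}.) By (i) and (ii), the estimates have a limit $q_\infty$, and
\[
\|q_t-q_\infty\|^2\le\kappa\,(1-\kappa^{-2})^t ,
\]
however badly the model is specified. Stability, here in mean square, is thus a conclusion of the theorem. For any $\gamma>0$ the link and the classifier converge too, with the same contraction factor. If $\gamma=0$ and Bayes rule is given by a couple in $\C$, then (iii) yields $q_\infty=\eta$, in contrast with Lemma~\ref{lem:three}.

For a distribution $\D$, write $\Reg_\D$ for the regret under $\D$, and $\opt_\D$ for its infimum over the couples of $\D$ with link in $\Psi$.

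\begin{corollary}\label{cor:gen}
Run the \RT{} with $\gamma=0$ on $m$ i.i.d.\ examples from any $\D$. With probability at least $1-\delta$, simultaneously for all $t\ge0$,
\[
\Reg_\D(\theta_t)\le\kappa\left(\opt_\D+\frac{(1-\kappa^{-2})^t}{8n}+c_0B\sqrt{\frac{d+\log(2/\delta)}m}\right),
\]
where $c_0$ is an absolute constant.
\end{corollary}
\noindent(Proof in Appendix~\ref{app:gen}.) No stopping time has to be found, and neither $x$ nor $w$ is assumed bounded.

\section{Discussion}

The first question is what an iteration costs. For links on a fixed grid, Step~1 is visibly a convex quadratic program in $w$ and the values of $\psi$ on the grid, for any $\gamma$. Without the ridge term, no grid is needed.

\begin{lemma}\label{lem:qp}
On a sample of size $m$, with $\Psi=\Pall$ and $\gamma=0$, Step~1 at iteration $t$ reduces exactly to a convex quadratic program with $d+O((t+1)m)$ variables and $O((t+1)m)$ linear constraints. For step \eqref{eq:step}, $O(m)$ replaces $O((t+1)m)$.
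\end{lemma}
\noindent(Proof in Appendix~\ref{app:qp}.) The \BT{} also solves a convex program at each iteration, but over the link alone. Our steps are therefore more expensive, and our theorems do not assert that the unmodified \BT{} converges.

The second question is whether the factor $\kappa$ is necessary. The same factor appears, for the square error, in the upper bound of \citet{ggks}. For the regret of the learned loss it is exactly optimal, regardless of computation.

\begin{theorem}\label{th:lower}
Let $\kappa>1$, $\Psi=\Pall$, $d=1$ and $0\le C<\kappa$. There is $\varepsilon>0$ with the following property. For every $m$ and every possibly randomised learner that maps $m$ i.i.d.\ examples to a pair $\hat\theta\in\Pall\times\R$, some $\D$ satisfies
\[
\Pr\big[\Reg_\D(\hat\theta)>C\cdot\opt_\D+\varepsilon\big]\ge1/3 .
\]
\end{theorem}
\noindent(Proof in Appendix~\ref{app:lower}.) We make no optimality claim for the contraction factors, nor for the sampling term of Corollary~\ref{cor:gen}.

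\section{Conclusion}

The loss of \citet{nm} can be minimised globally and geometrically, with no condition on stability or on the ratio of slopes. Its minimiser, though, has a link with only three pieces. Subtracting a record of past cost curves keeps geometric convergence and gives the best possible approximation factor for Bayes rule. Two questions remain open: whether the $\kappa^2$ in Theorem~\ref{th:main} can be reduced to $\kappa$, and what should replace cost curves when there are more than two classes.

\appendix
\section*{Appendix}

\section{Factsheet on losses and cost curves}

\head{Integral forms} The definition, an integration by parts and the substitution $z=\psi(c)$ give, in turn,
\begin{equation}\label{eq:int}
D_\psi(a\|p)=\int_a^p(\psi(p)-\psi(v))\,\mathrm{d}v=\int_a^p(c-a)\psi'(c)\,\mathrm{d}c=\int_{\psi(a)}^{\psi(p)}(u_\psi(z)-a)\,\mathrm{d}z .
\end{equation}
Inserting the slope bounds in the last two forms yields
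\begin{gather}
\frac{(p-a)^2}{2N}\le D_\psi(a\|p)\le\frac{(p-a)^2}{2n},\label{eq:primal}\\
\frac n2(\psi(p)-\psi(a))^2\le D_\psi(a\|p)\le\frac N2(\psi(p)-\psi(a))^2.\label{eq:dual}
\end{gather}
A couple has $\psi(q_\theta(x))=w^\top x$ almost surely, so the first form gives
\begin{equation}\label{eq:hinge}
L(\theta)=\int_0^1\varphi_w(\psi(v))\,\mathrm{d}v,\qquad\varphi_w(b)=\E\big[(1-y)(w^\top x-b)_++y\,(b-w^\top x)_+\big].
\end{equation}

\head{Mixtures of costs} For $q:\R^d\to[0,1]$ let $C_q(c)=\cost(\{q>c\},c)$. The second form in \eqref{eq:int} gives $\E\,D_\psi(y\|q)=\ip{\psi}{C_q}$. Conditioning on $x$ gives $\E\,D_\psi(y\|q)=\E\,D_\psi(y\|\eta)+\E\,D_\psi(\eta\|q)$. Hence, for every pair,
\begin{equation}\label{eq:mix}
L(\theta)=\ip{\psi}{C_{q_\theta}},\qquad\Reg(\theta)=L(\theta)-\ip{\psi}{C_\eta}.
\end{equation}
For $0<c<1$ we have $\{q_\theta>c\}=\{w^\top x>\psi(c)\}$. Also, $C_\eta(c)=\E\min\{c(1-\eta),(1-c)\eta\}$ is the least cost of any set. Therefore
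\begin{equation}\label{eq:order}
\ip{\psi}{K_w}\le L(\theta),\qquad C_\eta\le K_w .
\end{equation}
Each $K_w$ is concave, vanishes at $0$ and $1$, and has slopes in $[-\pi,1-\pi]$. Call a curve with these three properties \emph{regular}. Minima and convex combinations of two regular curves are regular. For regular $r$ we have $\ip{\psi}{r}=-\int_0^1\psi r'$.

\head{Minima are attained} Let $r$ be regular. The functionals $L$, $A_p$, $Q_p$ and $\ip{\psi}{r}$ depend only on $(\psi-\psi(0),\,w^\top x-\psi(0))\in C[0,1]\times L^\infty(P)$. They are continuous in it; for $L$ use \eqref{eq:hinge}. These normalised pairs form a compact set. Indeed, the first components are equi-Lipschitz and vanish at $0$, the second are bounded in a finite-dimensional space of affine functions, and the constraints are closed. So the minima we use are attained when $\gamma=0$. When $\gamma>0$, a minimising sequence is bounded in $|\cdot|$, and a subsequence converges uniformly in $\psi$ and in $w$ to a minimiser.

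\section{Proof of Theorem~\ref{th:sandwich}}\label{app:sandwich}

Since $\psi(q_\theta)=w^\top x$, the definition of $D_\psi$ gives
\[
D_\psi(y\|q_\theta)-D_\psi(p\|q_\theta)=F_\psi(y)-F_\psi(p)+(p-y)\,w^\top x .
\]
Taking expectations,
\begin{equation}\label{eq:key}
L(\theta)=A_p(\theta)+\E\,D_\psi(p\|q_\theta).
\end{equation}
Now \eqref{eq:sandwich} follows from \eqref{eq:dual}.

For \eqref{eq:mid}, let $\bar\theta=(\theta+\theta')/2$ and $p=q_{\bar\theta}$. By \eqref{eq:key}, the linearity of $A_p$ and \eqref{eq:primal},
\[
L(\bar\theta)=A_p(\bar\theta)=\frac{A_p(\theta)+A_p(\theta')}2\le\frac{L(\theta)+L(\theta')}2-\frac{\|p-q_\theta\|^2+\|p-q_{\theta'}\|^2}{4N}.
\]
The last numerator is at least $\|q_\theta-q_{\theta'}\|^2/2$.\qed

\section{Proof of Theorem~\ref{th:plain}}\label{app:plain}

The following lemma serves both algorithms.

\begin{lemma}\label{lem:step}
Let $h:\C\to\R$ be convex, and suppose that $G=L+h$ is bounded below. Let $\theta'\in\C$, $p=q_{\theta'}$ and $e=G(\theta')-\inf_\C G$. If $\theta^+$ minimises $A_p+\frac N2Q_p+h$ over $\C$, then
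\[
G(\theta')-G(\theta^+)\ge\frac e\kappa\qquad\text{and}\qquad G(\theta')-G(\theta^+)\ge\alpha e-\frac{\alpha^2NB^2}2\quad\text{for all }\alpha\in[0,1].
\]
\end{lemma}
\begin{proof}
Fix $\theta\in\C$ and let $\theta_\alpha=(1-\alpha)\theta'+\alpha\theta\in\C$. The residual $w^\top x-\psi(p(x))$ is linear in the couple and vanishes at $\theta'$. Hence $Q_p(\theta_\alpha)=\alpha^2Q_p(\theta)$ and $A_p(\theta')=L(\theta')$. We apply the upper bound in \eqref{eq:sandwich} with the optimality of $\theta^+$, then convexity, then the lower bound in \eqref{eq:sandwich}:
\begin{align*}
G(\theta^+)&\le(A_p+h)(\theta_\alpha)+\frac N2Q_p(\theta_\alpha)\\
&\le(1-\alpha)G(\theta')+\alpha(A_p+h)(\theta)+\frac{N\alpha^2}2Q_p(\theta)\\
&\le(1-\alpha)G(\theta')+\alpha G(\theta)+\frac{\alpha(N\alpha-n)}2Q_p(\theta).
\end{align*}
The last term vanishes at $\alpha=1/\kappa$. For any $\alpha$ it is at most $\alpha^2NB^2/2$, because $w^\top x$ and $\psi(p(x))$ both lie in $[\psi(0),\psi(1)]$. Taking the infimum over $\theta$ gives both claims.
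\end{proof}

Take $h=0$. The first claim of the lemma gives the first two inequalities of the theorem. By \eqref{eq:mid},
\[
L(\theta_*)\le L\Big(\frac{\theta_t+\theta_*}2\Big)\le L(\theta_*)+\frac{e_t}2-\frac{\|q_t-q_{\theta_*}\|^2}{8N},
\]
which gives the third.

The second claim reads $e_{t+1}\le(1-\alpha)e_t+\alpha^2NB^2/2$. With $\alpha=1$ we get $e_1\le NB^2/2\le2NB^2/3$. If $e_t\le2NB^2/(t+2)$, then $\alpha=2/(t+2)$ gives
\[
e_{t+1}\le\frac{2NB^2(t+1)}{(t+2)^2}\le\frac{2NB^2}{t+3}.
\]
This completes the induction.\qed

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

Let $(\psi,w)$ minimise $L$. Let $b=\psi(v_0)$ minimise the convex function $\varphi_w$ on $[\psi(0),\psi(1)]$. Define
\[
\tilde\psi(v)=\begin{cases}\min\{\psi(0)+v/n,\ b+(v-v_0)/N\},&v\le v_0,\\ \max\{\psi(1)-(1-v)/n,\ b+(v-v_0)/N\},&v\ge v_0.\end{cases}
\]
The slope bounds on $\psi$ show that $\tilde\psi$ agrees with $\psi$ at $0$, $v_0$ and $1$. They also show that $\psi\le\tilde\psi\le b$ on $[0,v_0]$ and $b\le\tilde\psi\le\psi$ on $[v_0,1]$.

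Thus $(\tilde\psi,w)$ is a couple, and $\tilde\psi$ has successive slopes $1/n,1/N,1/n$. By convexity, $\varphi_w(\tilde\psi(v))\le\varphi_w(\psi(v))$ for all $v$. By \eqref{eq:hinge}, $(\tilde\psi,w)$ is a minimiser. Any two minimisers have the same predictions by \eqref{eq:mid}.\qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Invariants of the \RT}

\begin{lemma}\label{lem:inv}
For every $t$, the curve $r_t$ is regular, $r_t\ge\inf_wK_w$ pointwise, and $G_t(\theta_t)=0$. Furthermore $\lambda_t\in[0,1]$, and $\Delta_t=r_t-r_{t+1}$ satisfies $\Delta_t\ge0$ and $\ip{\psi_{t+1}}{\Delta_t}=a_t$.
\end{lemma}
\begin{proof}
We have $q_0\equiv\pi$, $C_{q_0}=K_0=r_0$ and $\Omega(\theta_0)=0$. So $G_0(\theta_0)=0$ by \eqref{eq:mix}, and the first sentence holds at $t=0$.

Assume that it holds at $t$. Apply Lemma~\ref{lem:step} with $h(\theta)=\Omega(\theta)-\ip{\psi}{r_t}$. Since $a_t=G_t(\theta_t)-G_t(\theta_{t+1})$, we get
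\begin{equation}\label{eq:gain}
a_t\ge g_t/\kappa\ge0,\qquad a_t\ge\alpha g_t-\alpha^2NB^2/2\quad\text{for all }\alpha\in[0,1].
\end{equation}
By \eqref{eq:order} and $\Omega\ge0$,
\[
a_t\le\ip{\psi_{t+1}}{r_t}-L(\theta_{t+1})\le\ip{\psi_{t+1}}{r_t-K_{w_{t+1}}}\le\ip{\psi_{t+1}}{d_t}.
\]
So $\lambda_t$ is well defined and lies in $[0,1]$, and the claims on $\Delta_t$ follow. The curve
\[
r_{t+1}=(1-\lambda_t)\,r_t+\lambda_t\min\{r_t,K_{w_{t+1}}\}
\]
is regular and at least $\inf_wK_w$. Finally, $G_{t+1}(\theta_{t+1})=-a_t+\ip{\psi_{t+1}}{\Delta_t}=0$.
\end{proof}

In particular $g_t=-\inf_\C G_t\ge0$.

\subsection{Proof of the three claims}

\noindent\textbf{(i)} Lowering the record raises the objective of \emph{every} couple:
\[
G_{t+1}(\theta)=G_t(\theta)+\ip{\psi}{\Delta_t}\ge G_t(\theta)+\frac1N\int_0^1\Delta_t .
\]
Therefore
\begin{equation}\label{eq:area}
g_{t+1}\le g_t-\frac1N\int_0^1\Delta_t .
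\end{equation}
As $\psi_{t+1}'\le1/n$, we have $\int_0^1\Delta_t\ge na_t\ge ng_t/\kappa$. This gives $g_{t+1}\le(1-\kappa^{-2})g_t$. The graph of $r_0$ is a triangle of base $1$ and height $\pi(1-\pi)\le1/4$. Since $L,\Omega\ge0$,
\[
g_0\le\sup_{\psi\in\Psi}\ip{\psi}{r_0}\le\min\{1/(8n),\,B/4\}.
\]

For the bound without $n$, let $\zeta_t=g_t/(NB^2)$. Since $NB\ge1$, we have $\zeta_t\le1/4$. Taking $\alpha=\zeta_t$ in \eqref{eq:gain} gives $a_t\ge NB^2\zeta_t^2/2$. Next, $a_t=\ip{\psi_{t+1}}{\Delta_t}\le B\max\Delta_t$. As a difference of regular curves, $\Delta_t$ is $1$-Lipschitz and vanishes at both ends. Being also nonnegative, it satisfies
\[
\int_0^1\Delta_t\ge(\max\Delta_t)^2\ge a_t^2/B^2 .
\]
By \eqref{eq:area}, $\zeta_{t+1}\le\zeta_t-\zeta_t^4/4$. As long as $\zeta_{t+1}>0$, the convexity of $\zeta\mapsto\zeta^{-3}$ gives $\zeta_{t+1}^{-3}\ge\zeta_t^{-3}+3/4$. Hence $\zeta_t\le(4/(3t))^{1/3}\le2t^{-1/3}$.

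\medskip\noindent\textbf{(ii)} Since $r_s\le r_t$, we have $G_t(\theta_s)\le G_s(\theta_s)=0$. Also $G_t(\theta_t)=0$. Apply \eqref{eq:mid} to $L$, the parallelogram identity to $\Omega$, and linearity to $\ip{\psi}{r_t}$:
\[
-g_t\le G_t\Big(\frac{\theta_s+\theta_t}2\Big)\le-\frac{\|q_s-q_t\|^2}{8N}-\frac\gamma8\,|\theta_s-\theta_t|^2 .
\]

\medskip\noindent\textbf{(iii)} By Lemma~\ref{lem:inv} and \eqref{eq:order}, the curve $\rho=r_t-C_\eta$ is nonnegative. By \eqref{eq:mix}, every $\theta\in\C$ satisfies
\[
\ip{\psi}{\rho}=\Reg(\theta)+\Omega(\theta)-G_t(\theta).
\]
Use this identity at $\theta_t$ and at an arbitrary $\theta\in\C$, and note that $\psi_t'\le\kappa\psi'$ almost everywhere:
\[
\Reg(\theta_t)\le\ip{\psi_t}{\rho}\le\kappa\ip{\psi}{\rho}\le\kappa\big(\Reg(\theta)+\Omega(\theta)+g_t\big).
\]
Taking the infimum over $\theta$ finishes the proof.\qed

\section{Proof of Corollary~\ref{cor:gen}}\label{app:gen}

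We use the following form of the Vapnik--Chervonenkis bound \citep[Section 3]{bbl}. Over a class of sets of VC dimension $V$, with probability at least $1-\delta$, all empirical and true probabilities differ by $O(\sqrt{(V+\log(1/\delta))/m})$.

Apply it to the classes $\{H\times\{0\}\}$ and $\{H^c\times\{1\}\}$, where $H$ ranges over the sets $\{w^\top x>b\}$. Each class has VC dimension at most $d+1$. With probability at least $1-\delta$, for all such $H$ and all $c$,
\[
|\cost_S(H,c)-\cost_\D(H,c)|\le\varepsilon_m,\qquad\varepsilon_m=O\Big(\sqrt{(d+\log(2/\delta))/m}\Big).
\]
Work on this event, and let $C_\eta$ refer to $\D$. By \eqref{eq:mix}, every pair with link in $\Psi$ has $|L_S(\theta)-L_\D(\theta)|\le\ip{\psi}{\varepsilon_m}\le B\varepsilon_m$. Every empirical cost curve is at least $C_\eta-\varepsilon_m$. So $\rho=r_t-C_\eta+\varepsilon_m$ is nonnegative by Lemma~\ref{lem:inv}.

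Almost surely $S$ lies in the support of $\D$, and then every couple $\theta=(\psi,w)$ of $\D$ is a couple of $S$. We have $L_S(\theta_t)=\ip{\psi_t}{r_t}$ and $\ip{\psi}{r_t}\le L_S(\theta)+g_t$. Hence
\begin{align*}
\Reg_\D(\theta_t)\le\ip{\psi_t}{\rho}\le\kappa\ip{\psi}{\rho}
&\le\kappa\big(L_S(\theta)+g_t-\ip{\psi}{C_\eta}+B\varepsilon_m\big)\\
&\le\kappa\big(\Reg_\D(\theta)+g_t+2B\varepsilon_m\big).
\end{align*}
Take the infimum over $\theta$ and apply Theorem~\ref{th:main}(i).\qed

\section{Proof of Lemma~\ref{lem:qp}}\label{app:qp}

If $\kappa=1$, a link has one free parameter and the claim is immediate. Let $\kappa>1$.

The record is concave and piecewise affine. Each of the at most $m+1$ lines defining $K_{w_{t+1}}$ lies above the concave function $\min\{r_t,K_{w_{t+1}}\}$, and so touches it on a possibly empty interval. An update therefore adds at most $2(m+1)$ breakpoints.

Take as knots $0$, $1$, the values $q_t(x_i)$ and the breakpoints of $r_t$. The term $Q_{q_t}$ and the constraints $\psi(0)\le w^\top x_i\le\psi(1)$ involve $\psi$ only at the knots. The remaining dependence on $\psi$ is
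\[
\int_0^1\psi(v)\,\omega(v)\,\mathrm{d}v,\qquad\omega(v)=\pi-\Pr[q_t>v]+r_t'(v),
\]
and $\omega$ is constant between consecutive knots.

Consider such an interval, of length $l$, with end values $z$ and $z+s$. These values are feasible if and only if $l/N\le s\le l/n$. Every feasible link lies between the two paths that join the end values with one piece of slope $1/N$ and one of slope $1/n$. Each path forms with the chord a triangle of area
\[
T(s)=\frac{(s-l/N)(l/n-s)}{2(1/n-1/N)} .
\]
The least contribution of the interval is thus $\omega l(z+s/2)-|\omega|T(s)$, attained by one of the two paths. It is a convex quadratic in the end values. Summing over the intervals gives the program. For \eqref{eq:step}, replace $r_t$ by $0$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We build one distribution that forces a steep link, and a family that looks the same on $m$ examples but penalises that link. Indistinguishability comes from the usual birthday argument.

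Multiplying $\psi$ and $w$ by $N$ multiplies all regrets by $N$. We may therefore assume $N=1$, so that links have slopes in $[1,\kappa]$. Choose $\tau,s\in(0,1/30)$ so small that
\[
\beta=\frac{(1-\tau)(1-30s)\kappa-C(1+\tau)}{50}>0 .
\]
Let $\varepsilon=\min\{\beta/2,\,\tau s^2/12\}$. Choose $\sigma\in(0,1/5)$ with $5\kappa^2\sigma<\beta/2$ and $C\sigma^2\le\tau s^2/12$.

\head{The distributions} All of them share one marginal. It puts mass $\tau/3$ on each of $x_1=-1/5$, $x_2=0$ and $x_3=2\kappa/5$, where Bayes rule equals $\eta_1=1/5$, $\eta_2=2/5$ and $\eta_3=4/5$. The remaining mass is uniform on $2M$ distinct points of $[\kappa/5,\kappa/5+\sigma]$, grouped into $M=6m^2$ blocks of two.

Under $\D_0$, Bayes rule equals $3/5$ on all block points. Under $\D_\xi$, for $\xi\in\{-1,1\}^M$, it equals $2/5$ at one point of each block and $4/5$ at the other, in the order given by $\xi$.

Let $\psi^\circ$ vanish at $2/5$, with slope $1$ to the left and slope $\kappa$ to the right. The couple $(\psi^\circ,1)$ is exact at $x_1,x_2,x_3$, and $\psi^\circ(3/5)=\kappa/5$. So \eqref{eq:dual} gives $\opt_{\D_0}\le\sigma^2$. The couple $(v\mapsto v-3/5,\ 0)$ predicts $3/5$ everywhere, and its divergence is half the squared difference. So $\opt_{\D_\xi}\le(1+\tau)/50$.

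\head{No pair suits both cases} Say that a pair \emph{fails} on $\D$ if its regret exceeds $C\cdot\opt_\D+\varepsilon$. Let $\mathcal{A}$ be the set of pairs with $\Reg_{\D_0}\le\tau s^2/6$. Every pair outside $\mathcal{A}$ fails on $\D_0$. We show that every $\theta=(\psi,w)\in\mathcal{A}$ fails on every $\D_\xi$.

By \eqref{eq:primal}, $|q_\theta(x_j)-\eta_j|\le s$ for $j=1,2,3$. These predictions lie in $(0,1)$, so $wx_j=\psi(q_\theta(x_j))$. Subtracting the equations for $x_2$ and $x_1$ gives $1-10s\le w\le5\kappa$. Subtracting those for $x_3$ and $x_2$ gives
\[
\psi(4/5)-\psi(2/5)\ge\frac{2\kappa w}5-2\kappa s\ge\frac{2\kappa}5-6\kappa s,
\qquad\text{that is,}\qquad\int_{2/5}^{4/5}(\kappa-\psi')\le6\kappa s .
\]
The function $k(c)=\frac12(1/5-|c-3/5|)_+$ has integral $1/50$ and maximum $1/10$. Therefore
\[
J:=\frac{F_\psi(2/5)+F_\psi(4/5)}2-F_\psi(3/5)=\ip{\psi}{k}\ge\frac{\kappa(1-30s)}{50}.
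\]
For every $p\in[0,1]$,
\[
\tfrac12D_\psi(2/5\|p)+\tfrac12D_\psi(4/5\|p)=J+D_\psi(3/5\|p)\ge J .
\]
The two predictions within a block differ by at most $w\sigma\le5\kappa\sigma$, and $D_\psi(a\|\cdot)$ is $\kappa$-Lipschitz by \eqref{eq:int}. It follows that
\[
\Reg_{\D_\xi}(\theta)\ge(1-\tau)J-5\kappa^2\sigma>\frac{C(1+\tau)}{50}+\frac\beta2\ge C\cdot\opt_{\D_\xi}+\varepsilon .
\]

\head{The cases cannot be told apart} Draw $\xi$ uniformly, then draw $m$ examples from $\D_\xi$. Given observations that visit no block twice, the labels at block points are independent with mean $3/5$, as under $\D_0$. Some block is visited twice with probability at most $m^2/M=1/6$. So the two laws of the sample are within $1/6$ in total variation.

If $\Pr[\hat\theta\in\mathcal{A}]\le1/2$ under $\D_0$, the learner fails on $\D_0$ with probability at least $1/2$. Otherwise $\Pr[\hat\theta\in\mathcal{A}]\ge1/3$ under some $\D_\xi$, and the learner fails on that $\D_\xi$ with probability at least $1/3$.\qed

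\end{document}
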